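# THE LIMIT OF SAFE SCREENING BEYOND THE KULLBACK-LEIBLER DIVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the $\ell_1$-regularized Kullback-Leibler problem, safe screening eventually discards every column with a positive margin. We determine how much of this survives for the $\beta$-divergence with $\beta$ slightly below 1. Assume a fixed positive smoothing constant, bounded counts and bounded fitted intensities. If $m_0$ counts are zero, the smallest margin that a polynomial-time safe rule can guarantee to detect is $\Theta(\sqrt{(1-\beta)m_0})$, unless P = NP. For any fixed smooth quasi-likelihood loss that is not convex on the attainable intensities, even margins of order $\sqrt m$ are NP-hard to detect, where $m$ is the number of observations. This covers every $\beta\notin[1,2]$ and the negative binomial loss.

***Index Terms*—** Safe screening, KL divergence, $\beta$-divergence, lower bounds.

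## 1. INTRODUCTION

Counts $\mathbf y\in\mathbb N^m$ are often modeled as Poisson variables with mean $\mathbf{Ax}$, where $\mathbf A\in\mathbb R_+^{m\times n}$ and $\mathbf x\geq\mathbf 0$ is sparse. When the data are overdispersed, a standard remedy is to keep the linear mean and change the variance function $V$. One then solves

$$\min_{\mathbf x\in\mathbb R_+^n}\ P(\mathbf x):=\sum_{i=1}^m d(y_i\mid[\mathbf{Ax}]_i+\epsilon)+\lambda\|\mathbf x\|_1, \tag{1}$$

where $\lambda>0$, $\epsilon$ is a smoothing constant, and $d$ is the quasi-likelihood loss [1]

$$d(y\mid z)=\int_y^z\frac{t-y}{V(t)}\,dt. \tag{2}$$

The choice $V(t)=t$ gives the Kullback-Leibler (KL) divergence. The choice $V(t)=t^{2-\beta}$ gives the $\beta$-divergence [2], and $V(t)=t+\alpha t^2$ gives the negative binomial loss.

Safe screening [3, 4] removes columns of $\mathbf A$ that provably play no part in a solution. Dantas, Soubies and Févotte [5] obtained a rule for the KL divergence. Their argument relies on the zero counts, whose dual coordinates are known exactly, and they suggest extending it to further data-fidelity terms. Their later framework [6] addresses $\beta\in[1,2]$. Smaller safe balls [7] and bounds on the identification time [8] are also known. These works all assume a convex loss. Non-convexity has been handled in the sparsity term, through convex majorants [9] or relaxations [10, 11]. We know of no safe rule, and no lower bound on screening, for $\beta\notin[1,2]$.

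For $0<\beta<1$, a zero count contributes a concave power to (1), and minimization with concave penalties is known to be NP-hard [12, 13]. This does not rule out screening, which may ignore all borderline columns. The relevant question is how large a margin a column needs in order to be discarded efficiently.

In this paper, we show that for $\beta$ just below 1 the answer is of order $\sqrt{(1-\beta)m_0}$, under the boundedness assumptions of the abstract. The two bounds match in a strong sense. Our rule is safe for every stationary point with bounded intensities. Our lower bound applies even to rules that need only preserve one global minimizer, and need only discard columns having that margin at every stationary point.

Section 2 gives the rule. Section 3 describes a reduction, from which Section 4 derives the lower bounds.

**Notations.** Throughout, $\epsilon\in(0,1/4]$ is a fixed rational. The function $V$ is positive and $C^2$ on $(0,\infty)$, and $t/V(t)$ is integrable at $0$ whenever zero counts occur. The columns $\mathbf a_j$ are nonzero. We call $z_i=[\mathbf{Ax}]_i+\epsilon$ the *intensities*, and set $\mathcal I=\{i:y_i=0\}$ and $m_0=|\mathcal I|$. Derivatives of $d$ are taken in $z$. Note that $d\ge0$ and that $d'(y\mid z)$ has the sign of $z-y$.

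## 2. SAFE SCREENING FOR THE β-ℓ₁ PROBLEM

### 2.1. Stationary Points and Margins

A point $\mathbf x\geq\mathbf 0$ is *stationary* if $\partial_jP(\mathbf x)\geq0$ for all $j$, with equality whenever $x_j>0$. Global minimizers exist by coercivity and are stationary. The *margin* of column $j$ is

$$\delta_j(\mathbf x)=\partial_jP(\mathbf x)/\|\mathbf a_j\|_2 .$$

At a stationary point, a positive margin forces $x_j=0$. At a KL solution, the margin equals $\lambda(1-\mathbf a_j^{\mathsf T}\boldsymbol\theta^\star)/\|\mathbf a_j\|_2$, where $\boldsymbol\theta^\star$ is the dual solution of [5]. Up to normalization, this is the quantity that governs identification in [8].

**Definition 1.** *For $\delta>0$, the problem $\mathrm{Screen}(\delta)$ is the following. Given rational data $(\mathbf A,\mathbf y,\lambda)$ and an index $j$, distinguish between:*

*(a) $\delta_j(\mathbf x)\geq\delta$ at every stationary point;*

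*(b) $x_j>0$ at every global minimizer.*

Any rule that preserves a global minimizer and discards all columns of type (a) solves $\mathrm{Screen}(\delta)$. The rule may read all the data and run any solver. Only its total running time is restricted.

### 2.2. Safe Sphere

Consider the $\beta$-divergence with $0<\beta<1$, and let $\mathbf y\neq\mathbf 0$. Fix $Z$ with $\epsilon\le Z\le(2-\beta)/(1-\beta)$, and let $\mathcal X=\{\mathbf x\ge\mathbf 0:\mathbf{Ax}+\epsilon\le Z\}$. Since

$$d''(y\mid z)=z^{\beta-3}\big((2-\beta)y-(1-\beta)z\big), \tag{3}$$

the rows with $y_i\ge1$ satisfy $0\le d''\le L:=2\|\mathbf y\|_\infty\epsilon^{-3}$ on $[\epsilon,Z]$.

The rows in $\mathcal I$ are concave, with slope $z^{\beta-1}$. On $[\epsilon,Z]$ this slope varies by

$$\Delta:=\epsilon^{\beta-1}-Z^{\beta-1}\le(1-\beta)\,\epsilon^{-1}\ln(Z/\epsilon).$$

Freezing it at its smallest value gives a function that is convex on $\mathcal X$:

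$$Q(\mathbf x)=\sum_{i\notin\mathcal I}d(y_i\mid z_i)+Z^{\beta-1}\sum_{i\in\mathcal I}z_i+\lambda\|\mathbf x\|_1 .$$

**Theorem 1** (β-ℓ₁ Safe Screening Rule)**.** *Let $\mathbf x\in\mathcal X$, let $G\geq Q(\mathbf x)-\min_{\mathcal X}Q$, and set*

$$r=\sqrt{2LG}+\sqrt{2LZ\Delta m_0}.$$

*For every stationary point $\mathbf x^\star\in\mathcal X$ of $P$,*

$$\partial_jQ(\mathbf x)>r\,\|[\mathbf a_j]_{\mathcal I^\complement}\|_2\quad\Longrightarrow\quad x_j^\star=0. \tag{4}$$

*Moreover, the test in (4) succeeds whenever $\delta_j(\mathbf x^\star)>2r+\Delta\sqrt{m_0}$.*

*Proof.* Let $\tilde{\mathbf x}$ minimize $Q$ on $\mathcal X$. Stationarity gives $\nabla P(\mathbf x^\star)^{\mathsf T}(\tilde{\mathbf x}-\mathbf x^\star)\ge0$. By convexity of $Q$,

$$\begin{aligned}Q(\mathbf x^\star)-Q(\tilde{\mathbf x})&\le(\nabla Q-\nabla P)(\mathbf x^\star)^{\mathsf T}(\mathbf x^\star-\tilde{\mathbf x})\\&=\sum_{i\in\mathcal I}\big((z_i^\star)^{\beta-1}-Z^{\beta-1}\big)(\tilde z_i-z_i^\star)\le Z\Delta m_0 .\end{aligned}$$

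A scalar function with $0\le g''\le L$ on an interval satisfies there

$$g(b)-g(a)-g'(a)(b-a)\ge\frac{(g'(b)-g'(a))^2}{2L}.$$

This is the standard smoothness inequality behind the balls of [4, 7]. Write $\boldsymbol\rho(\mathbf x)=(d'(y_i\mid z_i))_{i\notin\mathcal I}$. Summing over the rows and using the optimality of $\tilde{\mathbf x}$, we get

$$\|\boldsymbol\rho(\mathbf x')-\boldsymbol\rho(\tilde{\mathbf x})\|_2^2\le2L\big(Q(\mathbf x')-Q(\tilde{\mathbf x})\big)\qquad\text{for all }\mathbf x'\in\mathcal X .$$

Hence $\|\boldsymbol\rho(\mathbf x)-\boldsymbol\rho(\mathbf x^\star)\|_2\le r$, and

$$|\partial_jQ(\mathbf x)-\partial_jQ(\mathbf x^\star)|\le r\|[\mathbf a_j]_{\mathcal I^\complement}\|_2 .$$

Since $\mathbf a_j\geq\mathbf 0$, we also have

$$0\le\partial_jP(\mathbf x^\star)-\partial_jQ(\mathbf x^\star)\le\Delta\sqrt{m_0}\,\|\mathbf a_j\|_2 .$$

Both claims follow from the last two displays. □

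The test (4) has the form of [5, Proposition 1], with a radius that no longer tends to zero. A point with $G\le(1-\beta)m_0$ can be found in polynomial time by convex programming [14] when $m_0\geq1$. Therefore, on instances whose global minimizers lie in $\mathcal X$, the problem $\mathrm{Screen}(C\sqrt{(1-\beta)m_0})$ is solvable in polynomial time. Here $C$ depends only on $\epsilon$, $Z$ and $\|\mathbf y\|_\infty$, and we have not optimized it.

**Remark 1.** *If $m_0=0$, the radius tends to zero with $G$. The same is true for any loss that is convex on $[\epsilon,Z]$: take $Q=P$, treat every row as a row of $\mathcal I^\complement$, and let $L$ bound $d''$. In these cases every positive margin is eventually detected.*

## 3. PROPOSED REDUCTION

### 3.1. Construction

Consider 3-CNF formulas in which every variable occurs in five clauses. It is NP-hard to distinguish the satisfiable ones from those in which at most a fixed fraction, smaller than 1, of the clauses can be satisfied [15, Proposition 2.1.2]. Take one vertex per literal occurrence, and join two occurrences if they share a clause or contradict each other. The independence number of this graph is the largest number of satisfiable clauses.

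Hence there are rationals $0<s_0<s_1<1$ for which the following two cases are NP-hard to distinguish, on graphs with $M$ vertices and degree at most 6:

* **small case:** every independent set has at most $s_0M$ vertices;
* **large case:** some independent set has at least $s_1M$ vertices.

By taking disjoint copies, we may assume that $M$ is as large as needed. Encoding independent sets in a non-convex program is a classical idea [16]. Here we must control all stationary points, and transfer the answer to the margin of a single column.

We may use a penalty $\sum_j\omega_jx_j$ with positive rational weights. Indeed, replacing $\mathbf a_j$ by $\mathbf a_j/\omega_j$ gives (1) with $\lambda=1$, and preserves supports, intensities and margins.

Let $\mathcal E$ consist of the edges and the singletons $\{v\}$ of the graph. The variables are $x_v$ for each vertex, a slack $w_e$ for each $e\in\mathcal E$, and a *probe* $\xi$. Set

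$$X_e=w_e+\sum_{v\in e}x_v,\qquad \zeta=\frac1M\sum_v(X_v-\gamma x_v),$$

where $0<\gamma\le1/4$ and the index $v$ abbreviates $\{v\}$.

Each instance has $k$ identical *monitor rows*, with count 1 and intensity

$$z_0=\epsilon+(1-\epsilon)(\zeta+\xi).$$

The probe appears only in these rows and has weight $k(1-\epsilon)\tau$, where $\tau>0$. Write $f=d(1\mid\cdot)$ and $\mu=f''(1)=1/V(1)$. The other rows and weights will be chosen so that, up to a constant,

$$P=\sum_{e\in\mathcal E}F(X_e)+q\sum_vH(x_v,w_v)+kf(z_0)+k(1-\epsilon)\tau\xi \tag{5}$$

for some $C^1$ functions $F,H$ and a scale $q>0$. The margin of the probe is then

$$\delta_\xi=\sqrt k\,\big(\tau+f'(z_0)\big). \tag{6}$$

The term $F$ will keep each $X_e$ near 1. The term $H$ will make it profitable to set $x_v=1$, while excluding stationary points with $0<x_v\le1/2$. These two effects of $H$ are described by a continuous decreasing function $\chi:[0,1]\to\mathbb R$ such that

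$$\int_0^1\chi(t)\,dt<0<\chi(1/2). \tag{7}$$

### 3.2. Analysis

**Proposition 1.** *There is $\eta\in(0,1/4)$, depending only on $\chi$ and $\mu$, with the following property. Suppose that:*

*(A1) $|X_e-1|\le\eta\gamma$ for all $e\in\mathcal E$, at every stationary point;*

*(A2) $|(\partial_1H-\partial_2H)(x,w)-\chi(x/(x+w))|\le\eta$ whenever $x,w\geq0$ and $|x+w-1|\le\eta\gamma$;*

*(A3) $k\gamma^2\le\eta qM$;*

*(A4) $|f'(z)-\mu(z-1)|\le\eta\mu|z-1|$ for $|z-1|\le2\gamma$, and $|\tau/\tau_0-1|\le\eta$, where $\tau_0=\mu(1-\epsilon)\gamma(s_0+s_1)/2$.*

*In the small case, $\delta_\xi\ge\mu\gamma\sqrt k\,(s_1-s_0)/4$ at every stationary point. In the large case, $\xi>0$ at every global minimizer.*

*Proof.* Implied constants depend only on $\chi$ and $\mu$, and $\eta$ is taken small enough. Consider a stationary point and let $s=\frac1M\sum_vx_v$. By (A1),

$$|\zeta-(1-\gamma s)|\le\eta\gamma,\qquad|\zeta-1|\le2\gamma. \tag{8}$$

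If $z_0>1$, then (6) is positive, so $\xi=0$ and $z_0\le1+\eta\gamma$. Thus $f'(z_0)\le2\mu\eta\gamma$ in all cases.

*Small case.* Suppose that $x_v>0$. Decrease $x_v$ and increase every $w_e$ with $v\in e$ at the same rate. This direction is feasible and preserves all the $X_e$. Stationarity and (A3) give

$$q\,(\partial_1H-\partial_2H)(x_v,w_v)\le(1-\epsilon)\frac{k\gamma}{M}f'(z_0)\le2\mu\eta^2q .$$

By (A2), $\chi(x_v/X_v)\le O(\eta)$. By (7), $\chi$ is bounded below by a positive constant on $[0,t_0]$ for some $t_0>1/2$. Hence $x_v>t_0(1-\eta)>(1+\eta)/2$.

Since $X_e\le1+\eta$ on every edge, the set $\{v:x_v>0\}$ is independent. Therefore $s\le(1+\eta)s_0$. By (8),

$$z_0-1\ge-(1-\epsilon)\gamma\,(s_0+O(\eta)).$$

Using (A4), and $f'\geq0$ on $[1,\infty)$, we obtain

$$\tau+f'(z_0)\ge\mu(1-\epsilon)\gamma\Big(\frac{s_1-s_0}2-O(\eta)\Big).$$

Since $1-\epsilon\geq3/4$, the first claim follows from (6).

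*Large case.* Let the stationary point be a global minimizer, and put $\psi(t)=\int_0^t\chi$. This function is concave, so $\psi(t)\ge t\psi(1)$, and $\psi(1)<0$. Integrating (A2) gives

$$H(x,X_v-x)-H(0,X_v)=X_v\psi(x/X_v)+O(\eta),\qquad0\le x\le X_v. \tag{9}$$

At the minimizer, the sum of (9) over $v$ is thus at least $(\psi(1)s-O(\eta))M$.

We now build a competitor from an independent set $S$ with $|S|\ge s_1M$. Set $x_v=1-\eta$ on $S$, set $x_v=0$ elsewhere, and set $\xi=0$. Choose the slacks so that every $X_e$ keeps its value, which is possible by (A1).

For this competitor, the sum of (9) is at most $(\psi(1)s_1+O(\eta))M$. Its monitor intensity is within $2\gamma$ of 1. By (A3) and (A4), its last two terms in (5) total $O(k\gamma^2)=O(\eta qM)$. At the minimizer these two terms are nonnegative.

Comparing the two objective values gives $\psi(1)s\le\psi(1)s_1+O(\eta)$, that is, $s\ge s_1-O(\eta)$. If $\xi$ were zero at the minimizer, (8) would give

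$$-2\gamma\le z_0-1\le-(1-\epsilon)\gamma\,(s_1-O(\eta)).$$

Then (A4) would make (6) negative, contradicting stationarity. □

## 4. LOWER BOUNDS

### 4.1. Near the KL Divergence

The next theorem matches Theorem 1. It allows $\beta$ to be a constant close to 1, or to approach 1 with the size of the instance.

**Theorem 2** (Sharp Lower Bound)**.** *There are $c,\varphi_0>0$, depending only on $\epsilon$, with the following property. Let $\varphi(1),\varphi(2),\ldots$ be rationals in $(0,\varphi_0]$, with $\varphi(t)$ computable in time polynomial in $t$. For the $\beta$-divergence with $\beta=1-\varphi(m_0)$, the problem*

$$\mathrm{Screen}\big(c\sqrt{(1-\beta)m_0}\big)$$

*is NP-hard. This holds even if $\mathbf y\in\{0,1\}^m$, $\lambda=1$, and all intensities at all stationary points are at most 2.*

*Proof.* Put $\varphi=\varphi(M)$ and $a=1/2-\epsilon$. Here $f'(z)=z^{-\varphi}(1-1/z)$ and $\mu=1$.

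*The instance.* For each $e\in\mathcal E$, take a row with count 1 and intensity $\epsilon+aX_e$. For each vertex, take a row with count 0 and intensity $u_v=\epsilon+aw_v/2$. Thus $m_0=M$.

Give weight $a$ to the edge slacks, $a/2$ to the vertex slacks, and $a(1+\deg v)+\varphi p$ to $x_v$, with $p$ chosen below. Then (5) holds with $q=\varphi$ and

$$F(X)=f(\epsilon+aX)+aX,\qquad H(x,w)=px+\int_\epsilon^{\epsilon+aw/2}\frac{u^{-\varphi}-1}{\varphi}\,du .$$

The function

$$\chi(t)=p+\frac a2\ln\Big(\epsilon+\frac a2(1-t)\Big)$$

is decreasing and strictly concave. By Jensen's inequality, $\int_0^1\chi<\chi(1/2)$, so some rational $p>0$ achieves (7). Neither $p$ nor $\chi$ depends on $\varphi$. Let $\eta$ be given by Proposition 1.

Take $k=\lceil\varphi M\rceil$ and $\tau=\tau_0$. Let $\gamma$ be a power of 2 with

$$c_1^2\varphi M/4\le k\gamma^2\le c_1^2\varphi M,$$

so that $\gamma\le c_1$. We have $(u^{-\varphi}-1)/\varphi=-\ln u+O(\varphi)$ on $[\epsilon,1]$, and $f'(z)/(z-1)=z^{\beta-2}$. Hence (A2)–(A4) hold once the constants $c_1$ and $\varphi_0$ are small enough. Fix $c_1$.

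*Verification of (A1).* Put $\nu=\varphi+1/M$, which we may take as small as needed. Implied constants now depend only on $\epsilon$. The choice of $k$ and $\gamma$ gives $k/M\le\nu$ and $\varphi=O(\nu\gamma)$.

At a stationary point, (6) gives $f'(z_0)\ge-\tau$, while $f'\le1$ everywhere. So $\sigma:=(1-\epsilon)(k/M)f'(z_0)$ satisfies $|\sigma|\le\nu$. The partial derivatives of $P$ are

$$\begin{aligned}\partial_{w_e}P&=F'(X_e)\quad\text{for an edge }e,\\ \partial_{w_v}P&=F'(X_v)+\tfrac a2(u_v^{-\varphi}-1)+\sigma,\\ \partial_{x_v}P&=\textstyle\sum_{e\ni v}F'(X_e)+\varphi p+(1-\gamma)\sigma .\end{aligned}$$

The first two are nonnegative and $u_v\geq\epsilon$, so $F'(X_e)\ge-O(\varphi+|\sigma|)$ for all $e\in\mathcal E$. Since $F'(0)=a(1+f'(\epsilon))\le-2a$, every $X_e$ is positive. Thus some variable occurring in $X_e$ has a vanishing derivative.

* If it is an edge slack or an $x_v$, the degree bound gives $F'(X_e)\le O(\varphi+|\sigma|)$.
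* If it is a vertex slack $w_v$, then $F'(X_v)\le a/2+\nu<a$. This forces $\epsilon+aX_v<1$, so $u_v<1$ and $F'(X_v)\le|\sigma|$.

Consequently $f'(\epsilon+aX_e)=-1+O(\varphi+|\sigma|)$ for every $e$. The argument of $f'$ then lies in $[\epsilon,1)$, where $z^{-\varphi}=1+O(\varphi)$. It therefore equals $1/2+O(\varphi+|\sigma|)$, and

$$X_e=1+O(\varphi+|\sigma|). \tag{10}$$

If $z_0\le1$, then $|f'(z_0)|\le\tau\le\gamma$. If $z_0>1$, then $\xi=0$ and $0<f'(z_0)\le z_0-1$. In that case (10) gives $z_0-1=O(\varphi+\nu(z_0-1))$, so $z_0-1=O(\varphi)$.

In both cases $\sigma=O(\nu\gamma)$, and (10) becomes $X_e=1+O(\nu\gamma)$. For small $\nu$ this proves (A1). It also shows that all intensities are at most 2.

*Conclusion.* The instance is constructed in polynomial time. By Proposition 1, the probe satisfies (b) in the large case. In the small case it satisfies (a) with margin at least

$$\frac{s_1-s_0}4\,\gamma\sqrt k\ \geq\ \frac{(s_1-s_0)c_1}{8}\sqrt{(1-\beta)m_0}.\qquad\square$$

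**Remark 2.** *At $\beta=1$, each zero count fixes a dual coordinate [5, Remark 1]. Below 1, it only confines that coordinate to an interval of length $\Delta/\lambda$. By Theorems 1 and 2, a margin $\delta$ remains detectable in the worst case up to $1-\beta$ of order $\delta^2/m_0$. Unless P = NP, it is not detectable beyond that order.*

### 4.2. Other Data-Fidelity Terms

**Theorem 3.** *Fix $V$ and a count $y'\in\mathbb N$ such that $d(y'\mid\cdot)$ is not convex on $[\epsilon,\infty)$. There is $c>0$, depending only on $V$, $y'$ and $\epsilon$, such that $\mathrm{Screen}(c\sqrt m)$ is NP-hard. This holds even if $\mathbf y\in\{1,y'\}^m$, $\lambda=1$, and all intensities at all stationary points are bounded by a constant.*

*Proof.* Let $h=d(y'\mid\cdot)$, which is $C^3$. Some point of $(\epsilon,\infty)$ has $h''<0$ and $h'''\ne0$. Otherwise, starting from a point where it is negative, $h''$ would remain a negative constant up to infinity, contradicting $h\ge0$.

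We can therefore choose distinct rationals $b,b'>0$ such that $h''<0$ and $(b-b')h'''<0$ on the segment between $\epsilon+b$ and $\epsilon+b'$.

*The instance.* For each $e\in\mathcal E$, take $W$ rows with count 1 and intensity $\epsilon+(1-\epsilon)X_e$. For each vertex, take a row with count $y'$ and intensity $u_v=\epsilon+bx_v+b'w_v$.

Give weight $\omega$ to every slack and $\omega(1+\deg v)+p$ to $x_v$, where $\omega>|p|$. Then (5) holds with $q=1$ and

$$F(X)=Wf(\epsilon+(1-\epsilon)X)+\omega X,\qquad H(x,w)=px+h(\epsilon+bx+b'w).$$

The function

$$\chi(t)=p+(b-b')\,h'\big(\epsilon+bt+b'(1-t)\big)$$

is decreasing and strictly concave, so some rational $p$ achieves (7). Let $\eta$ be given by Proposition 1. Take $k=\lfloor\eta M\rfloor$, a small rational constant $\gamma$, and a rational $\tau$ close to $\tau_0$. Then (A2)–(A4) hold by continuity. The constants $\omega$ and $W$ are chosen next, in that order.

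*Verification of (A1).* At a stationary point, $\sigma:=(1-\epsilon)(k/M)f'(z_0)\ge-\tau$, and $F'(X_e)\ge0$ on every edge. The remaining derivatives are

$$\begin{aligned}\partial_{w_v}P&=F'(X_v)+b'h'(u_v)+\sigma,\\ \partial_{x_v}P&=\textstyle\sum_{e\ni v}F'(X_e)+p+bh'(u_v)+(1-\gamma)\sigma .\end{aligned}$$

The function $h'$ is bounded below on $[\epsilon,\infty)$, and $F'(X)\geq\omega$ for $X>1$. If $X_v>1$, both derivatives are positive for large $\omega$, which forces $X_v=0$. Hence $X_v\le1$ for every vertex.

It follows that $u_v$ is bounded and $\zeta\le1$. Then $z_0\le1$, because $\xi>0$ implies $f'(z_0)<0$. Thus $\sigma\le0$. Now $\partial_{w_v}P\ge0$ gives $F'(X_v)\ge-C$, with $C\geq0$ independent of $\omega$ and $W$.

Suppose that $X_e>1$ on an edge. For large $\omega$, the derivatives in $w_e$ and in both endpoint variables are then positive, which forces $X_e=0$. So for every $e\in\mathcal E$,

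$$X_e\le1,\qquad f'\big(\epsilon+(1-\epsilon)X_e\big)\ge-\frac{\omega+C}{(1-\epsilon)W}.$$

Since $f'$ is continuous and negative on $[\epsilon,1)$, a large constant $W$ gives $X_e\geq1-\eta\gamma$. This proves (A1) and the bound on the intensities.

*Conclusion.* We have $m=O(M)$ and $\gamma\sqrt k=\Omega(\sqrt M)$, so Proposition 1 gives the claim. □

**Corollary 1.** *Let the counts be at most $Y\geq1$, and positive if $\beta\le0$. The $\beta$-divergence is convex on $[\epsilon,\infty)$ for all such counts if and only if*

$$1\le\beta\le2+\frac{\epsilon}{Y-\epsilon}.$$

*For every other fixed $\beta$, the problem $\mathrm{Screen}(c\sqrt m)$ is NP-hard for some $c>0$. The same hardness holds for the negative binomial loss with any fixed $\alpha>0$.*

*Proof.* Formula (3) is valid for every $\beta$. For $\beta<1$ it is negative when $y=1$ and $z$ is large. For $\beta\geq1$ it is nonnegative on the whole range exactly when $(\beta-1)\epsilon\ge(\beta-2)Y$. For the negative binomial loss, $d(0\mid z)=\alpha^{-1}\ln(1+\alpha z)$ is strictly concave. Theorem 3 applies in each non-convex case. □

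Taking $Y$ large shows that every $\beta\notin[1,2]$ is hard. Finally, the obstruction can affect almost all columns at once.

**Corollary 2.** *Fix $\kappa\in(0,1)$, and consider the setting and margin of Theorem 2 or Theorem 3. Call a rule safe if each coordinate it discards vanishes in every global minimizer. Unless P = NP, no polynomial-time safe rule can guarantee to discard more than $n^\kappa$ columns, even on instances where all but $n^\kappa$ columns satisfy (a).*

*Proof.* Let the constructed instance have $n_0$ columns. Duplicate the probe until there are $n\geq n_0^{1/\kappa}$ columns. The objective depends only on the sum of the probe coefficients.

In the small case, every copy satisfies (a). In the large case, every copy is used by some global minimizer, so a safe rule discards at most $n_0\le n^\kappa$ columns. A rule with the stated guarantee would therefore distinguish the two cases. □

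## 5. CONCLUSION

Unless P = NP, the KL divergence is the lower endpoint of the $\beta$-divergences for which every positive margin can be detected efficiently. With fixed smoothing and bounded counts and intensities, the detectable margin just below $\beta=1$ is of order $\sqrt{(1-\beta)m_0}$. A test of the same form as the KL rule attains this order. For a fixed non-convex loss of the form (2), even margins of order $\sqrt m$ are out of reach.

These are worst-case statements. They leave room for rules tailored to particular dictionaries, and for rules that only preserve the limit point of a given solver. We have not determined the optimal dependence on $\epsilon$ and $Z$.
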